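\documentclass{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb}
\newcommand{\R}{\mathbb{R}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\avg}{\tfrac1m\sum_{i}}
\newcommand{\hub}{\operatorname{hub}}
\newtheorem{Assumption}{Assumption}
\newtheorem{Theorem}{Theorem}
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Corollary}[Theorem]{Corollary}
\newenvironment{Proof}{\paragraph{Proof:}}{\hfill$\square$\medskip}

\title{Sharp Last-Iterate Rates for Distributed Over-Parameterized Learning}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
In model averaging, each node takes $T$ gradient steps on its own loss and a server averages the results. For smooth convex losses with a common minimizer, the method is known to converge for every $T$, including $T=\infty$, but the available rates concern a subsequence or an average of the iterates. In this paper, we determine the rate of the last iterate. With step size $1/L$ and initial distance $R$ to the optimal set, the worst-case excess loss after $n$ rounds is, up to absolute constants,
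\[
\frac{LR^2}{n}\,\bigl(1+\log\min\{n,\,1+\log T\}\bigr)^2
\]
for all $n\ge1$ and $1\le T\le\infty$. Local updating therefore has an unavoidable worst-case price, which grows like $(\log\log T)^2$ and saturates at $\log^2n$. We also give upper bounds for unequal step sizes and unequal numbers of local steps. The lower bound uses two nodes. It comes from showing that gradient descent on a convex function can imitate any nonexpansive retraction on a finite set.
\end{abstract}

\section{Introduction}
\label{sec:intro}
In distributed optimization, $m$ nodes cooperate to minimize
\[
f(x)=\tfrac1m\sum_{i=1}^m f_i(x),\qquad f_i:\R^d\to\R,
\]
and node $i$ has access only to $f_i$. Model averaging, also called Local GD, saves communication by letting node $i$ take $T_i$ gradient steps between two exchanges with the server. Write $x_n$ for the server's model after $n$ rounds and $f^*=\min f$. For smooth convex losses with a common minimizer, the main theorem of Zhang and Li~\cite[Theorem~2]{ZL} states that
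\begin{equation}\label{eq:ZL}
\liminf_{n\to\infty}n\|\nabla f(x_n)\|^2=0,\qquad
\liminf_{n\to\infty}n^{1/2}\,[f(x_n)-f^*]=0
\end{equation}
for all $1\le T_i\le\infty$, with step sizes that do not shrink with $T_i$. These statements do not tell us at which rounds the error is small. Two questions remain:
\begin{itemize}
\item \textbf{Question 1}: \emph{How accurate is the last iterate $x_n$ when the $T_i$ are arbitrary?}
\item \textbf{Question 2}: \emph{How does its worst-case accuracy change as the $T_i$ grow?}
\end{itemize}

The closest later result is due to Qin, Etesami and Uribe~\cite{QEU}. For a common finite $T$ and step size $1/(2L)$, they prove an $O(1/n)$ bound for a weighted average of the iterates, allowing stochastic gradients, together with an $\Omega(1/n)$ lower bound. Other recent work assumes bounded second-order heterogeneity~\cite{PIS}, or studies minimax rates when all nodes sample from one distribution~\cite{NDDG}. For the last iterate of single-machine SGD with a common minimizer, Schliserman and Koren~\cite{SK} obtain $O(\log^3n/n)$, improving on~\cite{ASSK}. There, each iteration is one unbiased gradient step, which a round of model averaging is not. We know of no earlier sharp last-iterate rate in the setting of~\eqref{eq:ZL}.

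In this paper, we answer both questions in terms of
\[
\ell(n,T):=1+\log\min\{n,\,1+\log T\}.
\]
When all nodes take $T$ steps, the excess loss and the squared gradient norm are $O(\ell(n,T)^2/n)$ at \emph{every} round (Theorem~\ref{th:upper}), and this dependence on $n$ and $T$ cannot be improved (Theorem~\ref{th:lower}). For arbitrary finite $T_i$, both lower limits in~\eqref{eq:ZL} become limits and $n^{1/2}$ becomes $n$. We use only the hypotheses of~\cite[Theorem~2]{ZL}:

\begin{Assumption}\label{ass}
Each $f_i$ is convex and $L_i$-smooth, the step sizes satisfy $0<\eta_i<2/L_i$, and the sets $S_i:=\arg\min f_i$ have a non-empty intersection $S$.
\end{Assumption}

The convex feasibility problem, which motivated~\cite{ZL}, shows where the difficulty lies. If node $i$ returned the projection onto $S_i$, a round would be a gradient step on $\frac1{2m}\sum_i d(x,S_i)^2$, and the rate would be $O(1/n)$. The limit of gradient descent is a nonexpansive retraction onto $S_i$, but it need not be the projection. We show that it can imitate an arbitrary nonexpansive retraction on finitely many points (Lemma~\ref{lm:realize}). Our construction takes exponentially many local steps, and a stability estimate for gradient descent (Lemma~\ref{lm:stable}) limits what shorter runs can do. Together these two facts produce the double logarithm.

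\textit{Notation}: Norms are Euclidean and logarithms are natural. We write $P_C$ for the projection onto a closed convex set $C$, $d(x,C)$ for the distance to it, $a_+=\max\{a,0\}$ and $\log_+a=(\log a)_+$. Put $\theta:=1-\frac12\max_i\eta_iL_i>0$. The notation $a\lesssim b$ means $a\le Cb$. In Section~\ref{sec:upper}, constants $C$ depend only on $\theta$; afterwards they are absolute.

\section{Convex Cases}
\label{sec:upper}
Assumption~\ref{ass} is in force throughout. Let $\psi_i:=\eta_i(f_i-\min f_i)$. The algorithm is
\begin{equation}\label{eq:alg}
x_{n+1}=\tfrac1m\sum_{i=1}^mG_ix_n,\qquad G_i:=(I-\nabla\psi_i)^{T_i},
\end{equation}
where $G_ix$ is the limit of the local iterates if $T_i=\infty$.

We begin with one node and drop the index $i$. For $t\ge0$, let $x^t,y^t$ be the local iterates started at $x,y$, and set
\[
g_t=\nabla\psi(x^t),\qquad g'_t=\nabla\psi(y^t),\qquad b_t=\ip{g_t-g'_t}{x^t-y^t},
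\]
\[
\rho(x)=\|x-Gx\|,\qquad \Phi(x)=\sum_{t<T}\psi(x^t),\qquad e(x,y)=\|x-y\|^2-\|Gx-Gy\|^2 .
\]
The function $\psi$ is $2(1-\theta)$-smooth, so co-coercivity gives
\begin{equation}\label{eq:coco}
\|x^t-y^t\|^2-\|x^{t+1}-y^{t+1}\|^2=2b_t-\|g_t-g_t'\|^2\ge2\theta b_t\ge\theta\|g_t-g'_t\|^2 .
\end{equation}
In particular $G$ is nonexpansive. The choice $y=x^1$ and the descent lemma give, respectively,
\begin{equation}\label{eq:descent}
\|g_t\|^2-\|g_{t+1}\|^2\ge\theta\|g_t-g_{t+1}\|^2,\qquad
\psi(x^t)-\psi(x^{t+1})\ge\theta\|g_t\|^2 .
\end{equation}
If $y=x^*$ minimizes $\psi$, then $b_t\ge\psi(x^t)$, and hence
\begin{equation}\label{eq:phi}
2\theta\,\Phi(x)\le e(x,x^*).
\end{equation}
For the same reason $\psi(x^t)\to0$, while the distance from $x^t$ to each minimizer is non-increasing. So $x^t$ converges to a minimizer, and $G$ is well defined for $T=\infty$.

\begin{Lemma}\label{lm:local}
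For $1\le T\le\infty$ and all $x,y$,
\begin{enumerate}
\item[(i)] $\sum_{t<T}(t+1)\|g_t\|^2\lesssim\rho(x)^2$;
\item[(ii)] $\psi(x)\lesssim\Phi(x)/T+\rho(x)^2$ and $\rho(Gx)^2\lesssim\Phi(x)$;
\item[(iii)] $\ip{x-Gx}{y-x}\le\Phi(y)-\Phi(x)+C(\rho(x)^2+\rho(y)^2)$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
Let $\sigma=\sum_{t<T}\|g_t\|^2$. By~\eqref{eq:descent} and convexity,
\[
\theta\sigma\le\psi(x)-\psi(Gx)\le\|g_0\|\rho(x)\le\sqrt\sigma\,\rho(x).
\]
Thus $\sigma\lesssim\rho(x)^2$ and $\psi(x)-\psi(Gx)\lesssim\rho(x)^2$. Since $\psi(Gx)\le\Phi(x)/T$, the first claim of (ii) follows. For $T=\infty$ we have $\rho(Gx)=0$. For finite $T$,
\[
\rho(Gx)^2\le T\sum_{t=T}^{2T-1}\|g_t\|^2\le T\psi(Gx)/\theta\le\Phi(x)/\theta .
\]

Telescoping $\|x^t-x\|^2$ gives $\sum_{t<T}\ip{g_t}{x^t-x}=\frac12(\sigma-\rho(x)^2)$. By convexity,
\[
\ip{x-Gx}{z-x}\le\sum_{t<T}[\psi(z)-\psi(x^t)]+\tfrac12\sigma .
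\]
We use this only for $z$ in the range of $G$, so that $\psi(z)=0$ if $T=\infty$. Taking $z=Gx$ and using~\eqref{eq:descent}, we get
\[
\theta\sum_{t<T}(t+1)\|g_t\|^2\le\sum_{t<T}[\psi(x^t)-\psi(Gx)]\le\rho(x)^2+\tfrac12\sigma,
\]
which proves (i). Taking $z=Gy$ proves (iii), because $\sum_{t<T}\psi(Gy)\le\Phi(y)$ and $\ip{x-Gx}{y-Gy}\le\rho(x)\rho(y)$.
\end{Proof}

\paragraph{Remark:} Part (i) is a discrete form of the classical weighted energy estimate for gradient flows~\cite{Brezis}. Part (iii) says that $x-Gx$ is an approximate subgradient of $\Phi$, with a constant independent of $T$.

\subsection{Stability of the Local Updates}
The error in Lemma~\ref{lm:local}(iii) can be reduced when $G$ nearly preserves the distance between $x$ and $y$. The two local runs then have nearly the same gradients, even at late times.

\begin{Lemma}\label{lm:stable}
Let $T<\infty$, $K\ge1+\log T$, $Q=\rho(x)^2+\rho(y)^2$ and $e=e(x,y)$. Then
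\begin{align}
\sum_{t<T}(t+1)\|g_t-g'_t\|^2&\lesssim\sqrt{Qe},\label{eq:st1}\\
\|(x-Gx)-(y-Gy)\|^2&\lesssim K\sqrt{Qe},\label{eq:st2}\\
\ip{x-Gx}{y-x}&\le\Phi(y)-\Phi(x)+CKQ^{3/4}e^{1/4}.\label{eq:st3}
\end{align}
\end{Lemma}
\begin{Proof}
Fix $t\ge0$ and an integer $h\ge1$, and let $\bar g=\frac12(g_t+g'_t)$. For every $z$, convexity gives
\[
\psi(z)\ge\psi(x^t)+\ip{g_t}{z-x^t},\qquad
\psi(z)\ge\psi(y^t)+\ip{g'_t}{z-y^t}\ge\psi(x^t)+\ip{g'_t}{z-x^t}-b_t .
\]
Average these at $z=x^{t+h}$, and use $\psi(x^s)-\psi(x^{s+1})\ge\ip{g_{s+1}}{g_s}$. With sums over $t\le s<t+h$,
\[
2\sum_s\ip{g_{s+1}}{g_s}\le2\sum_s\ip{\bar g}{g_s}+b_t\le h\|\bar g\|^2+\sum_s\|g_s\|^2+b_t .
\]
Rearranging and applying~\eqref{eq:descent},
\[
h\|\bar g\|^2+b_t\ge\sum_s\bigl(\|g_{s+1}\|^2-\|g_s-g_{s+1}\|^2\bigr)
\ge h\|g_{t+h}\|^2-\theta^{-1}\bigl(\|g_t\|^2-\|g_{t+h}\|^2\bigr).
\]
Hence $\|g_t\|^2-\|\bar g\|^2\le(1+\theta^{-1})(\|g_t\|^2-\|g_{t+h}\|^2)+b_t/h$. Add the same inequality with $x$ and $y$ exchanged. In terms of the non-increasing sequence $w_t=\|g_t\|^2+\|g'_t\|^2$, the parallelogram law yields
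\begin{equation}\label{eq:point}
\tfrac12\|g_t-g'_t\|^2\le(1+\theta^{-1})(w_t-w_{t+h})+2b_t/h .
\end{equation}

If $e=0$, then~\eqref{eq:st1} follows from~\eqref{eq:coco}, and if $e\ge Q$, it follows from Lemma~\ref{lm:local}(i). Otherwise put $\varepsilon=\sqrt{e/Q}$. For $H=1,2,4,\dots$ with $H\le T$, let $I_H=\{t<T:H\le t+1<2H\}$. We claim that
\[
H\sum_{t\in I_H}\|g_t-g'_t\|^2\lesssim\varepsilon H^2w_{H-1}+\varepsilon^{-1}\sum_{t\in I_H}b_t .
\]
If $\varepsilon H<1$, use $\|g_t-g_t'\|^2\le2b_t$. If $\varepsilon H\ge1$, use~\eqref{eq:point} with $h=\lfloor\varepsilon H\rfloor$, noting that $\sum_{t\in I_H}(w_t-w_{t+h})\le hw_{H-1}$. This proves the claim.

By monotonicity, $H^2w_{H-1}\le4\sum_{H/2<t+1\le H}(t+1)w_t$, so $\sum_HH^2w_{H-1}\lesssim Q$ by Lemma~\ref{lm:local}(i). Also $\sum_{t<T}b_t\lesssim e$ by~\eqref{eq:coco}. Summing the claim over $H$ gives~\eqref{eq:st1}.

Since $\sum_{t<T}1/(t+1)\le K$, the Cauchy--Schwarz inequality now gives
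\[
\sum_{t<T}\|g_t\|\lesssim(KQ)^{1/2},\qquad\sum_{t<T}\|g_t-g'_t\|\lesssim K^{1/2}(Qe)^{1/4}.
\]
The second bound implies~\eqref{eq:st2}. Finally,
\[
\ip{x-Gx}{y-x}=\sum_{t<T}\ip{g_t}{y^t-x^t}+\sum_{s<t<T}\ip{g_t}{g'_s-g_s}.
\]
The first sum is at most $\Phi(y)-\Phi(x)$, and the second is controlled by the product of the two preceding bounds. This is~\eqref{eq:st3}.
\end{Proof}

\subsection{Last-Iterate Convergence Rate for General Convex Case}
We return to $m$ nodes and follow the plan that Schliserman and Koren~\cite{SK} use for SGD: bound the increments of the trajectory, compare averages over dyadic windows, and finish with the suffix averaging of Shamir and Zhang~\cite{SZ}. Lemma~\ref{lm:local} makes this plan work for long local runs. Lemma~\ref{lm:stable} shows that only $O(\ell)$ of the dyadic scales contribute.

Let $R=d(x_0,S)$, $T_{\min}=\min_iT_i$, $T_{\max}=\max_iT_i$ and $K=1+\log T_{\max}$. If $K=\infty$, any term containing $K$ is omitted from a minimum. Define
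\[
v_n=x_n-x_{n+1},\qquad u_n=(G_ix_n-x_{n+1})_{i=1}^m,
\]
where $m$-tuples carry the norm $\|u\|^2=\avg\|u^i\|^2$. Further, let
\[
\Phi_n=\avg\Phi_i(x_n),\qquad\rho_n^2=\avg\rho_i(x_n)^2=\|v_n\|^2+\|u_n\|^2,\qquad e_{s,t}=\avg e_i(x_s,x_t),
\]
\[
Q_{s,t}=\rho_s^2+\rho_t^2,\qquad\omega_{s,t}=\min\{Q_{s,t},\,KQ_{s,t}^{3/4}e_{s,t}^{1/4}\},\qquad\delta(n,h)=\|x_{n+h}-x_n\|^2 .
\]
The entries of $u_n$ sum to zero, so $\delta(s,h)-\delta(s+1,h)=e_{s,s+h}+\|u_{s+h}-u_s\|^2$. Thus $\delta(n,h)$ is non-increasing in $n$, and
\begin{equation}\label{eq:tail}
\sum_{s\ge n}\bigl(e_{s,s+h}+\|u_{s+h}-u_s\|^2\bigr)\le\delta(n,h).
\end{equation}

\begin{Lemma}\label{lm:global}
We have $\sum_{n\ge0}(\Phi_n+\rho_n^2)\lesssim R^2$. Moreover, for $s\ge0$ and $h\ge1$,
\begin{equation}\label{eq:regret}
\delta(s+1,h)\le\sum_{k=1}^h\bigl[2(\Phi_s-\Phi_{s+k})+C\omega_{s,s+k}\bigr].
\end{equation}
\end{Lemma}
\begin{Proof}
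For $x^*=P_S(x_0)$,
\[
\|x_n-x^*\|^2-\|x_{n+1}-x^*\|^2=\avg e_i(x_n,x^*)+\|u_n\|^2\ge2\theta\Phi_n+\|u_n\|^2
\]
by~\eqref{eq:phi}. So $\sum_n(\Phi_n+\|u_n\|^2)\lesssim R^2$ and $\|v_0\|\le2R$. Next, $v_{n+1}=\avg(G_ix_n-G_ix_{n+1})$, and
\[
\|G_ix_n-G_ix_{n+1}\|\le\rho_i(G_ix_n)+\|G_i(G_ix_n)-G_ix_{n+1}\|\le\rho_i(G_ix_n)+\|u_n^i\| .
\]
Lemma~\ref{lm:local}(ii) gives $\|v_{n+1}\|^2\lesssim\Phi_n+\|u_n\|^2$, and the first claim follows.

For the second, expand
\begin{align*}
\|x_{t+1}-x_{s+1}\|^2-\|x_t-x_{s+1}\|^2&=2\ip{v_t}{x_{s+1}-x_{t+1}}-\|v_t\|^2\\
&\le2\ip{v_t}{x_s-x_t}+2\|v_t\|\,\|v_t-v_s\| .
\end{align*}
Average Lemma~\ref{lm:local}(iii) and~\eqref{eq:st3} over the nodes, with $x=x_t$ and $y=x_s$. H\"older's inequality gives $\ip{v_t}{x_s-x_t}\le\Phi_s-\Phi_t+C\omega_{s,t}$. The product $\|v_t\|\|v_t-v_s\|$ is $\lesssim Q_{s,t}$, and by~\eqref{eq:st2} it is also $\lesssim K^{1/2}Q_{s,t}^{3/4}e_{s,t}^{1/4}$. It is therefore $\lesssim\omega_{s,t}$. Summing over $t=s+1,\dots,s+h$ gives~\eqref{eq:regret}.
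\end{Proof}

\begin{Lemma}\label{lm:incr}
For all $n,h\ge1$,
\[
\delta(n,h)\lesssim R^2\,\frac hn\,\min\Bigl\{1,\;K\Bigl(\frac hn\Bigr)^{1/4}\Bigr\}.
\]
\end{Lemma}
\begin{Proof}
Let $0\le j<n$ and sum~\eqref{eq:regret} over $s\ge j$. The series converge absolutely by Lemma~\ref{lm:global}. Monotonicity of $\delta$ gives
\begin{equation}\label{eq:boot}
(n-j)\,\delta(n,h)\lesssim h\sum_{s=j}^{j+h-1}\Phi_s+\sum_{k=1}^h\sum_{s\ge j}\omega_{s,s+k}.
\end{equation}
With $j=0$ and $\omega\le Q$, we obtain $\delta(n,h)\lesssim R^2h/n$. This suffices if $K=\infty$, $n\le3$ or $h\ge n$.

In the remaining case, averaging over the integers $j\in[n/3,2n/3]$ produces one with $\sum_{s=j}^{j+h-1}\Phi_s\lesssim R^2h/n$. For this $j$ and $k\le h$, H\"older's inequality, \eqref{eq:tail} and the bound just proved give
\[
\sum_{s\ge j}\omega_{s,s+k}\lesssim KR^{3/2}\delta(j,k)^{1/4}\lesssim KR^2(h/n)^{1/4}.
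\]
Substitute both estimates into~\eqref{eq:boot} and use $h/n\le K(h/n)^{1/4}$.
\end{Proof}

\begin{Theorem}\label{th:upper}
Suppose Assumption~\ref{ass} holds and $1\le T_i\le\infty$ for all $i$. Let $\eta=\min_i\eta_i$. For every $n\ge1$, with $\ell=\ell(n,T_{\max})$,
\begin{enumerate}
\item[(i)] $\displaystyle\|\nabla f(x_n)\|^2\le\avg\|\nabla f_i(x_n)\|^2\lesssim\frac{\ell^2R^2}{\eta^2n}$,
\item[(ii)] $\displaystyle f(x_n)-f^*\lesssim\Bigl(1+\frac{\ell}{T_{\min}}\Bigr)\frac{\ell^2R^2}{\eta n}$.
\end{enumerate}
In particular, if all $T_i$ are equal, then $f(x_n)-f^*\lesssim\ell^2R^2/(\eta n)$.
\end{Theorem}
\begin{Proof}
Below, $H$ runs over $1,2,4,\dots$. For fixed exponents $a,b>0$,
\begin{equation}\label{eq:dyadic}
\sum_{H\le n}\min\{1,K^a(H/n)^b\}\lesssim\ell .
\end{equation}
Indeed, the sum has at most $1+\log_2n$ terms. If $K<\infty$, at most $1+\frac ab\log_2K$ of them have $H>nK^{-a/b}$, and the others form a geometric series whose terms are at most $1$.

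(i) Let $\bar u_H=\frac1H\sum_{s=n}^{n+H-1}u_s$, so that $\bar u_1=u_n$. By~\eqref{eq:tail} and Lemma~\ref{lm:incr},
\[
\|\bar u_{2H}-\bar u_H\|=\Bigl\|\frac1{2H}\sum_{s=n}^{n+H-1}(u_{s+H}-u_s)\Bigr\|
\le\sqrt{\frac{\delta(n,H)}{4H}}\lesssim\frac R{\sqrt n}\min\{1,K^{1/2}(H/n)^{1/8}\}.
\]
For the first $H>n$, Lemma~\ref{lm:global} gives $\|\bar u_H\|^2\lesssim R^2/n$. Hence $\|u_n\|\lesssim\ell R/\sqrt n$ by~\eqref{eq:dyadic}. Also $\|v_n\|^2=\delta(n,1)\lesssim R^2/n$, so
\begin{equation}\label{eq:rho}
\rho_n^2\lesssim q:=\ell^2R^2/n .
\end{equation}
The term $t=0$ of Lemma~\ref{lm:local}(i) gives $\eta_i^2\|\nabla f_i(x_n)\|^2\lesssim\rho_i(x_n)^2$, and (i) follows.

(ii) Let $A_k=\frac1k\sum_{t=n-k+1}^n\Phi_t$. For $1\le k\le n/2$, apply~\eqref{eq:regret} with $s=n-k$ and $h=k$. Its left side is non-negative, so
\[
A_k-A_{k+1}=\frac{A_k-\Phi_{n-k}}{k+1}\le\frac C{k^2}\sum_{t=n-k+1}^n\omega_{n-k,t}.
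\]
We have $A_1=\Phi_n$ and $A_{\lfloor n/2\rfloor+1}\lesssim R^2/n$. Summing over $k$ in blocks $H\le k<2H$,
\[
\Phi_n\lesssim\frac{R^2}n+\sum_{H\le n}\frac1{H^2}\sum_{(s,t)\in\mathcal P_H}\omega_{s,t},
\qquad\mathcal P_H=\{(s,t):\max\{n/2,\,n-2H\}\le s<t\le n\}.
\]
The set $\mathcal P_H$ has $O(H^2)$ elements, so~\eqref{eq:rho}, used at the rounds in $[n/2,n]$, gives $\sum_{\mathcal P_H}Q_{s,t}\lesssim H^2q$. By~\eqref{eq:tail} and Lemma~\ref{lm:incr},
\[
\sum_{\mathcal P_H}e_{s,t}\le\sum_{h\le2H}\delta(\lceil n/2\rceil,h)\lesssim H^2qK(H/n)^{1/4}.
\]
H\"older's inequality now gives $\sum_{\mathcal P_H}\omega_{s,t}\lesssim H^2q\min\{1,K^{5/4}(H/n)^{1/16}\}$, and so $\Phi_n\lesssim\ell q$ by~\eqref{eq:dyadic}. Lemma~\ref{lm:local}(ii) yields
\begin{equation}\label{eq:loss}
\eta\,[f(x_n)-f^*]\le\avg\psi_i(x_n)\lesssim\Phi_n/T_{\min}+\rho_n^2,
\end{equation}
which proves (ii). If all $T_i$ equal $T$, then $\ell\le1+\log(1+\log T)\le T$.
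\end{Proof}

\paragraph{Remark:} (1) By~\eqref{eq:loss} and Lemma~\ref{lm:global}, $\sum_n[f(x_n)-f^*]\lesssim R^2/\eta$ for all $T_i$. This is an averaged bound of the kind proved in~\cite{QEU}, and it already implies~\eqref{eq:ZL}.

(2) It follows that every cluster point of the bounded sequence $(x_n)$ lies in $S$, so $d(x_n,S)\to0$. Applying the theorem to the run started at $x_{\lfloor n/2\rfloor}$ improves both bounds by a factor $o(1)$ on any fixed problem. In particular, for arbitrary finite $T_i$,
\[
\lim_{n\to\infty}n\|\nabla f(x_n)\|^2=0,\qquad\lim_{n\to\infty}n\,[f(x_n)-f^*]=0 .
\]
If all $T_i=\infty$, both errors are $o(\log^2n/n)$.

\section{Beyond Projections}
\label{sec:lower}
We now show that the factor $\ell^2$ is necessary. We first find out which maps a long local run can produce, and then choose two such maps whose average converges slowly.

\subsection{Maps Realized by Local Gradient Descent}
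Call a finite family of pairs $(\xi_j,\zeta_j)$ in a Euclidean space \emph{admissible} if, for all $i,j$,
\begin{equation}\label{eq:adm}
\|\zeta_i-\zeta_j\|\le\|\xi_i-\xi_j\|,\qquad\|\zeta_i-\zeta_j\|\le\|\xi_i-\zeta_j\|,\qquad\|\zeta_i\|\le\|\xi_i\| .
\end{equation}
These conditions hold whenever $\zeta_j=G\xi_j$ for a nonexpansive $G$ with $G\circ G=G$ and $G0=0$. In particular they hold for the limit map of gradient descent on a convex function minimized at $0$. The next two lemmas give an approximate converse.

A single sufficiently regular, strongly self-contracted curve is known to be an orbit of a convex gradient flow~\cite{DL}. Here many orbits must share one function, and the running time must be controlled. The idea of interpolating a contraction in a larger space is that of the leapfrog lemma; see~\cite{BC}.

\begin{Lemma}\label{lm:nested}
Let $(\xi_j,\zeta_j)_{j=1}^N$ be admissible and lie in the unit ball of a Euclidean space $E$, and let $0<\varepsilon\le\frac12$. In some finite-dimensional Euclidean space containing $E$, there are closed convex sets $C_1\supseteq\dots\supseteq C_J\ni0$ with $J\lesssim N^2\varepsilon^{-4}$ and
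\[
\|P_{C_J}\cdots P_{C_1}\xi_j-\zeta_j\|\le\varepsilon\quad\text{for all }j .
\]
\end{Lemma}
\begin{Proof}
\emph{Step 1: profiles.} Put $a_j=\zeta_j-\xi_j$, $c_j=\frac12(\xi_j+\zeta_j)$ and $A_{ij}=\ip{a_i}{c_j-c_i}$. Then $|A_{ij}|\le4$, and by~\eqref{eq:adm},
\begin{align*}
A_{ij}+A_{ji}&=\tfrac12\bigl(\|\xi_i-\xi_j\|^2-\|\zeta_i-\zeta_j\|^2\bigr)\ge0,\\
\ip{a_i}{\zeta_j-c_i}&=\tfrac12\bigl(\|\xi_i-\zeta_j\|^2-\|\zeta_i-\zeta_j\|^2\bigr)\ge0 .
\end{align*}
Let $\alpha(r)=\sin\pi r$ and $\beta(r)=\frac38\sin2\pi r$ on $[0,1]$, both extended by zero. Then $\int\alpha'\beta=-\int\alpha\beta'=\frac12$. Define $\chi_j:\R\to\R^N$ to have $i$-th coordinate $\alpha(r)\mathbf 1_{\{i=j\}}+\beta(r)A_{ij}$. With $\Lambda>0$ to be chosen, define
\[
Z_j(r)=\bigl(\zeta_j-\min\{1,r_+\}\,a_j,\;\;\chi_j(r),\;\;\Lambda(1-|r|)_+\bigr)\in E\oplus\R^N\oplus\R .
\]
This Lipschitz function equals $\zeta_j$ for $r\le-1$ and $\xi_j$ for $r\ge1$. We claim that, for some $\Lambda$ with $\Lambda^2\lesssim N$,
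\begin{equation}\label{eq:W}
W_{ij}(\tau):=-\int_\R\ip{Z_i'(r)}{Z_j(r-\tau)-Z_i(r)}\,dr\ge0\qquad\text{for all }\tau\ge0\text{ and all }i,j.
\end{equation}
The three components contribute as follows.
\begin{itemize}
\item The first contributes $\ip{a_i}{\zeta_j-c_i}-\frac12(1-\tau)_+^2\ip{a_i}{a_j}$. This is $4$-Lipschitz in $\tau$, equals $A_{ij}$ at $\tau=0$, and is non-negative for $\tau\ge1$.
\item The second contributes $-\int\ip{\chi_i'(r)}{\chi_j(r-\tau)}dr$. This has Lipschitz constant at most $\|\chi_i'\|_{L^2}\|\chi_j'\|_{L^2}\lesssim N$, equals $\frac12(A_{ji}-A_{ij})$ at $\tau=0$, and vanishes for $\tau\ge1$.
\item The third contributes $\Lambda^2(2\tau-\frac32\tau^2)\ge\frac12\Lambda^2\tau$ for $\tau\le1$, and $\frac12\Lambda^2(2-\tau)_+^2$ for $\tau\ge1$.
\end{itemize}
So $W_{ij}(\tau)\ge0$ for $\tau\ge1$, while $W_{ij}(\tau)\ge\frac12(A_{ij}+A_{ji})-CN\tau+\frac12\Lambda^2\tau$ for $\tau\le1$. The choice $\Lambda^2=2CN$ proves~\eqref{eq:W}.

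\emph{Step 2: curves.} Let $B\ge1$ be an integer. We work in the $L^2$ space of $E\oplus\R^{N+1}$-valued functions on $[-1,B+1]$ with the uniform probability measure. It contains $E$ isometrically as constant functions. For $\sigma\in[0,B]$, let $z_j(\sigma)=Z_j(\cdot-\sigma)$. These curves are $C^1$, because translation is continuous in $L^2$. Since $Z_j$ and $Z_j'$ are $O(\sqrt N)$ and $Z'_j$ is supported in $[-1,1]$,
\begin{equation}\label{eq:ends}
\|z_j(0)-\xi_j\|^2+\|z_j(B)-\zeta_j\|^2+\|z_j'(\sigma)\|^2\lesssim N/B .
\end{equation}
For $\sigma\le\sigma'$,
\begin{equation}\label{eq:selfc}
\frac d{d\sigma}\|z_i(\sigma)-z_j(\sigma')\|^2=-\frac{2W_{ij}(\sigma'-\sigma)}{B+2}\le0,\qquad
\frac d{d\sigma}\|z_i(\sigma)\|^2=\frac{\|\zeta_i\|^2-\|\xi_i\|^2}{B+2}\le0 .
\end{equation}

\emph{Step 3: sets.} Let $J=B^2$ and $z_j^k=z_j(k/B)$ for $0\le k\le J$. Let $C_k$ be the convex hull of $0$ and all points $z_j^l$ with $l\ge k$. These sets are nested and lie in the finite-dimensional span of $E$ and the $z_j^l$.

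Fix $i$. By~\eqref{eq:selfc}, each point $c$ generating $C_k$ satisfies $\|z_i^k-c\|\le\|z_i^{k-1}-c\|$, that is,
\[
2\ip{z_i^{k-1}-z_i^k}{c-z_i^k}\le\|z_i^{k-1}-z_i^k\|^2 .
\]
This inequality is affine in $c$, so it holds on all of $C_k$. Let $\pi^0=\xi_i$, $\pi^k=P_{C_k}\pi^{k-1}$ and $d^k=\pi^k-z_i^k$. Take $c=\pi^k$ and add the projection inequality $2\ip{\pi^k-\pi^{k-1}}{d^k}\le0$. We obtain
\[
\|d^k\|^2-\|d^{k-1}\|^2\le2\ip{d^k-d^{k-1}}{d^k}\le\|z_i^{k-1}-z_i^k\|^2\lesssim N/B^3 .
\]
Summing over $k\le J$ and using~\eqref{eq:ends} gives $\|\pi^J-\zeta_i\|^2\lesssim N/B$. Take $B=\lceil C'N\varepsilon^{-2}\rceil$ with $C'$ a large absolute constant.
\end{Proof}

\begin{Lemma}\label{lm:realize}
Let an admissible family of at most $N$ pairs $(\xi_j,\zeta_j)$ lie in the ball of radius $R$ about $0$ in $E$, and let $0<\varepsilon\le\frac12$. On some finite-dimensional Euclidean space containing $E$, there is a convex $\varepsilon$-smooth function $\psi$, minimized at $0$, such that
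\[
\|(I-\nabla\psi)^T\xi_j-\zeta_j\|\le\varepsilon R\qquad\text{for all }j\text{ and all }T_0\le T\le\infty,
\]
where $\log T_0\lesssim N^2\varepsilon^{-4}\log(N/\varepsilon)$.
\end{Lemma}
\begin{Proof}
By the rescaling $\psi\mapsto R^2\psi(\cdot/R)$, we may assume $R=1$. Take the sets of Lemma~\ref{lm:nested} for accuracy $\varepsilon/2$. Let $\lambda=(\varepsilon/(10J))^2$ and
\[
\psi(x)=\tfrac12\sum_{k=1}^J\lambda^kd(x,C_k)^2,\qquad\nabla\psi=\sum_{k=1}^J\lambda^k(I-P_{C_k}).
\]
This function is convex and $2\lambda$-smooth, and it vanishes on $C_J$. Put $\pi^0=\xi_j$ and $\pi^k=P_{C_k}\pi^{k-1}$. Since $0\in C_k$, we have $\|\pi^k\|\le1$ and $\|\pi^{k-1}-\pi^k\|\le1$.

Divide the run into $J$ phases, where phase $k$ has $n_k=\lceil\lambda^{-k-1/2}\rceil$ steps. During phase $k$, compare the run with
\[
r_t=\pi^k+(1-\lambda^k)^t(\pi^{k-1}-\pi^k).
\]
We have $\|r_t\|\le1$, $r_t\in C_l$ for $l<k$, and $P_{C_k}r_t=\pi^k$. Therefore
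\[
\|r_t-\nabla\psi(r_t)-r_{t+1}\|\le\sum_{l>k}\lambda^l\le2\lambda^{k+1}.
\]
A gradient step is nonexpansive. So the distance to $\pi^k$ at the end of phase $k$ exceeds the distance to $\pi^{k-1}$ at its start by at most $2n_k\lambda^{k+1}+\exp(-\lambda^{-1/2})\le5\sqrt\lambda$.

After $T_0=\sum_kn_k$ steps, the run is within $5J\sqrt\lambda=\varepsilon/2$ of $\pi^J$. It stays so, since $\pi^J$ minimizes $\psi$. Finally, $\log T_0\lesssim J\log(1/\lambda)$.
\end{Proof}

\subsection{Lower Bound for General Convex Case}
We next design a trajectory $X_N\to X_{N-1}\to\dots\to X_1$ whose first coordinate grows logarithmically. One local map resets that coordinate to zero, and the other returns twice its next value. The remaining coordinates make both maps admissible.

\begin{Lemma}\label{lm:clock}
Let $N\ge2$ and $p_j=\frac1{16}\log\frac{N+1}{j+1}$. There are a Euclidean space $E=\R\oplus E'$ and points $X_j=(p_j,X_j')\in E$, $Y_j\in E$ and $Y'_j\in E'$, $1\le j\le N$, such that
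\begin{enumerate}
\item[(i)] the families $(X_{j+1},Y_j)_{j<N}$ and $(X'_{j+1},Y'_j)_{j<N}$ are admissible;
\item[(ii)] $X_j=\frac12\bigl(Y_j+(0,Y_j')\bigr)$, $\|X_j\|\le5\sqrt N$ and $\|X_i-X_j\|^2\le3|i-j|$.
\end{enumerate}
\end{Lemma}
\begin{Proof}
The function $\kappa(h)=2\exp(-|h|/2)-\exp(-|h|/4)$ is positive definite, because its Fourier transform is
\[
\frac2{\frac14+s^2}-\frac{1/2}{\frac1{16}+s^2}=\frac{\frac32s^2}{(\frac14+s^2)(\frac1{16}+s^2)}\ge0 .
\]
Hence there are $q_1,\dots,q_N\in\R^N$ with $\ip{q_i}{q_j}=\sqrt{ij}\,\kappa(\log(j/i))$. They satisfy $\|q_i-q_j\|^2=\varphi(i,j)$, where $\varphi$ is symmetric and
\[
\varphi(\sigma,\tau)=\tau-3\sigma+2\sigma^{3/4}\tau^{1/4}\qquad(0<\sigma\le\tau).
\]
For $\sigma<\tau$ and $h=\log(\tau/\sigma)$,
\[
\partial_\sigma\varphi=-3+\tfrac32\exp(h/4)\ge-\tfrac32+\tfrac3{64}h^2,\qquad
\partial_\tau\varphi=1+\tfrac12\exp(-3h/4)\in[1,\tfrac32].
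\]
As a function of $h$, the sum of these two expressions vanishes at $0$ together with its derivative, and its second derivative is at least $\frac3{32}$. So the sum is at least $\frac3{64}h^2$. Integrating these bounds gives $\varphi(i,j)\le\frac32|i-j|$ and
\begin{align}
\varphi(i+1,j+1)-\varphi(i,j)&\ge\tfrac3{64}\log^2\tfrac{j+1}{i+1}\ge4(p_i-p_j)^2,\label{eq:c1}\\
\varphi(i+1,j)-\varphi(i,j)&\ge-\tfrac32+\tfrac3{64}\log_+^2\tfrac j{i+1}\ge4(p_i-p_j)_+^2-2 .\label{eq:c2}
\end{align}
The last step uses $16(p_i-p_j)_+\le1+\log_+\frac j{i+1}$. Let $r_j=(3N+j)/\sqrt N$ and
\[
X_j=(p_j,\;q_j-q_N,\;r_j,\;0),\qquad Y_j=(2p_j,\;q_j-q_N,\;r_j,\;2),\qquad Y_j'=(q_j-q_N,\;r_j,\;-2).
\]
Part (ii) follows from $\varphi(i,j)\le\frac32|i-j|$, $p_N=0$ and $(p_i-p_j)^2\le|i-j|/256$.

We check~\eqref{eq:adm} for $(X_{j+1},Y_j)$. The first condition follows from~\eqref{eq:c1}. For the second, consider $\|X_{i+1}-Y_j\|^2-\|Y_i-Y_j\|^2$. The first coordinate contributes
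\[
(p_{i+1}-2p_j)^2-4(p_i-p_j)^2\ge-4(p_i-p_j)_+^2,
\]
since $2p_j-p_{i+1}\ge2(p_j-p_i)\ge0$ when $p_j\ge p_i$. By~\eqref{eq:c2}, the first two components together contribute at least $-2$. The third contributes $(2(i-j)+1)/N\ge-2$ and the fourth contributes $4$, so the total is non-negative.

For the third condition, consider $\|X_{i+1}\|^2-\|Y_i\|^2$. The first two components contribute at least $-2$, by~\eqref{eq:c2} with $j=N$. The third contributes at least $6$ and the fourth contributes $-4$.

The same calculations without the first coordinate apply to $(X'_{j+1},Y'_j)$.
\end{Proof}

\begin{Theorem}\label{th:lower}
There is an absolute constant $c>0$ with the following property. For all $L,R>0$, $n\ge1$ and $1\le T\le\infty$, there are two convex $L$-smooth functions on some $\R^d$ with a common minimizer, and a point $x_0$ with $d(x_0,S)\le R$, such that~\eqref{eq:alg} with $\eta_i=1/L$ and $T_i=T$ satisfies
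\[
f(x_n)-f^*\ge c\,\frac{LR^2\,\ell(n,T)^2}n .
\]
If $T\ge2$, it also satisfies $\|\nabla f(x_n)\|^2\ge cL^2R^2\ell(n,T)^2/n$.
\end{Theorem}
\begin{Proof}
By scaling, we may take $L=1$ and any convenient $R$. Since $f-f^*\ge\frac12\|\nabla f\|^2$, the gradient bound implies the loss bound. Let $\hub_s$ be the Huber function, equal to $p^2/2$ for $|p|\le s$ and to $s|p|-s^2/2$ otherwise. It is convex and $1$-smooth, and unit gradient steps take $p$ exactly to $0$ in $\lceil|p|/s\rceil$ steps. Put
\[
M=\min\bigl\{n,\ \lfloor\tfrac13(\log T)^{1/15}\rfloor\bigr\},
\]
and let $M_0$ be a sufficiently large absolute constant.

\emph{Step 1: the case $M<M_0$.} Here $\ell(n,T)\lesssim1$. In $\R^2$, let $\nu=1/(4n)$, $b_\pm=(\sqrt\nu,\pm\sqrt{1-\nu})$ and $x_0=(1,0)$. For $f_1=\frac12\ip{b_+}{\cdot}^2$ and $f_2=\frac12\ip{b_-}{\cdot}^2$, we get $x_k=((1-\nu)^k,0)$, so $f(x_n)\ge\nu/4$. This settles $T=1$. For $T\ge2$, replace $f_2$ by $\hub_{\sqrt\nu/2}(\ip{b_-}{\cdot})$. The iterates do not change, and $\|\nabla f(x_n)\|\ge\frac12(\frac34-\frac12)\sqrt\nu$.

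\emph{Step 2: two local maps.} From now on $M\ge M_0$, so $\ell(n,T)\lesssim\log M$. Let $N=2M+1$, $R=5\sqrt N$ and $\varepsilon=N^{-3}$. Apply Lemma~\ref{lm:realize} to $(X'_{j+1},Y'_j)$ in $E'$ and to $(X_{j+1},Y_j)$ in $E$, obtaining functions $\psi'$ and $\psi_2$. In both cases $T\ge T_0$, because $\log T_0\lesssim N^{14}\log N$ and $\log T\ge N^{15}$.

Let $V$ be the orthogonal sum of $E$ and the two spaces of added directions, and extend $\psi'$ and $\psi_2$ to $V$ by composing with orthogonal projections. Write $p(x)$ for the first coordinate of $x\in V$. The function $\psi'$ does not depend on it. Define
\[
\psi_1(x)=\tfrac12p(x)^2+\psi'(x),\qquad\hat\psi_1(x)=\hub_1(p(x))+\psi'(x).
\]
The functions $\psi_1,\hat\psi_1,\psi_2$ are convex, $1$-smooth and minimized at $0$. Let $G_1,G_2$ be the $T$-step maps of $\psi_1,\psi_2$, and let $G=\frac12(G_1+G_2)$. Since $T\ge R+1$, the $T$-step map of $\hat\psi_1$ agrees with $G_1$ on the ball $\|x\|\le R$.

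By construction, $\|GX_{j+1}-X_j\|\le\varepsilon R$. The map $G_1$ erases the first coordinate and is nonexpansive in the others, so $\|Gx-Gy\|^2\le\|x-y\|^2-\frac12(p(x)-p(y))^2$. Since $5\varepsilon R^2\le1/N$, it follows that for $\|x\|\le R$ and $1\le j<N$,
\begin{equation}\label{eq:track}
\|Gx-X_j\|^2\le\|x-X_{j+1}\|^2-\tfrac12(p(x)-p_{j+1})^2+1/N .
\end{equation}

\emph{Step 3: slowing down.} Let $\nu=M/(2n)\le\frac12$ and
\[
y_0=X_{M+1},\qquad y_{k+1}=(1-\nu)y_k+\nu Gy_k .
\]
All $y_k$ have norm at most $R$. We claim that
\begin{equation}\label{eq:claim}
p(y_k)\ge\tfrac1{64}\log M\quad\text{for some }k\ge n .
\end{equation}
We use a two-index recursion in the style of Crandall and Liggett~\cite{CL}. Let $D(k,j)=\|y_k-X_j\|^2$ for $1\le j<N$ and $D(k,j)=4R^2$ for $j\ge N$. By convexity and~\eqref{eq:track}, for all $j\ge1$,
\[
D(k+1,j)\le(1-\nu)D(k,j)+\nu D(k,j+1)-\tfrac\nu2\Delta(k,j)+\tfrac\nu N,
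\]
where $\Delta(k,j)=(p(y_k)-p_{j+1})^2$ for $j<N$ and $\Delta(k,j)=0$ otherwise. Take independent Bernoulli$(\nu)$ variables $B_0,\dots,B_{2n-1}$, and let $I_k=1+\sum_{l=k}^{2n-1}B_l$. Substituting $j=I_{k+1}$, taking expectations and summing over $k$ gives
\begin{equation}\label{eq:budget}
\frac\nu2\sum_{k=0}^{2n-1}\E\,\Delta(k,I_{k+1})\le\E\,D(0,I_0)+1\le3\sqrt M+301 .
\end{equation}
For the last step, note that $I_0$ has mean $M+1$ and variance at most $M$. Thus $\E|I_0-M-1|\le\sqrt M$ and $\Pr(I_0\ge N)\le1/M$, and we apply Lemma~\ref{lm:clock}(ii) and $4R^2\le300M$.

At least $n/\sqrt M$ indices $k$ satisfy $0\le2n-1-k\le n/\sqrt M$, and all of them are at least $n$. For each, $\E[I_{k+1}-1]\le\frac12\sqrt M$, so $I_{k+1}\le1+\sqrt M$ with probability at least $\frac12$. On that event, $I_{k+1}<N$ and $p_{I_{k+1}+1}\ge\frac1{32}\log M$. If~\eqref{eq:claim} failed, the left side of~\eqref{eq:budget} would be at least $\frac18\sqrt M(\frac1{64}\log M)^2$. This is impossible for $M\ge M_0$.

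\emph{Step 4: two nodes.} We use the product-space device of Pierra~\cite{Pierra}. Equip $V^3$ with the squared norm $\frac\nu2\|z_1\|^2+\frac\nu2\|z_2\|^2+(1-\nu)\|z_3\|^2$, and identify it isometrically with some $\R^d$. Let $U$ be the orthogonal reflection in the diagonal $\{(y,y,y)\}$, and define
\[
\Psi(z)=\tfrac\nu2\psi_1(z_1)+\tfrac\nu2\psi_2(z_2),\qquad
\hat\Psi(z)=\tfrac\nu2\hat\psi_1(z_1)+\tfrac\nu2\psi_2(z_2),\qquad
f_1=\Psi,\quad f_2=\hat\Psi\circ U .
\]
In this inner product, $\nabla\Psi(z)=(\nabla\psi_1(z_1),\nabla\psi_2(z_2),0)$, and similarly for $\hat\Psi$. So $f_1$ and $f_2$ are convex, $1$-smooth and minimized at $0$.

Started from $(y,y,y)$ with $\|y\|\le R$, the two nodes return $z^+=(G_1y,G_2y,y)$ and $Uz^+$. Their average is the projection of $z^+$ onto the diagonal, whose entries all equal $(1-\nu)y+\nu Gy$. Take $k$ from~\eqref{eq:claim} and $x_0=(y_{k-n},y_{k-n},y_{k-n})$. Then $\|x_0\|\le R$ and $x_n=(y_k,y_k,y_k)$.

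At $y_k$, the gradients of $\psi'$ and $\psi_2$ have norm at most $\varepsilon R\le1$, and $|\hub_1'|\le1$. Hence $\|\nabla f_2(x_n)\|^2\le\frac32\nu$, whereas $\|\nabla f_1(x_n)\|^2\ge\frac\nu2p(y_k)^2$. Therefore
\[
\|\nabla f(x_n)\|\ge\tfrac12\sqrt{\nu/2}\,\bigl(\tfrac1{64}\log M-\sqrt3\bigr)\gtrsim\sqrt\nu\,\ell(n,T).
\]
Since $\nu\ge R^2/(150n)$, the proof is complete.
\end{Proof}

\paragraph{Remark:} (1) The gradient bound needs $T\ge2$. For $T=1$ the method is gradient descent on $f$, for which $\|\nabla f(x_n)\|^2=O(L^2R^2/n^2)$. (2) The hard instance depends on $n$ and $T$, so the theorem is consistent with the little-$o$ rates that hold on each fixed problem.

\section{A Quantitative Comparison of Communication and Local Optimization}
\label{sec:tradeoff}
We can now express the answer to Question~2 as a number of rounds. Consider all convex $L$-smooth problems with a common minimizer and $d(x_0,S)\le R$, run with $\eta_i=1/L$ and $T_i=T$. Let $\mathcal E(n,T)$ be the supremum of $[f(x_n)-f^*]/(LR^2)$ over these problems. Let $n^*(\epsilon,T)$ be the least $n\ge1$ such that $\mathcal E(n',T)\le\epsilon$ for all $n'\ge n$.

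\begin{Corollary}
Uniformly over $1\le T\le\infty$, $n\ge1$ and all $\epsilon$ below an absolute constant,
\[
\mathcal E(n,T)=\Theta\Bigl(\frac{\ell(n,T)^2}n\Bigr),\qquad n^*(\epsilon,T)=\Theta\Bigl(\frac{\ell(1/\epsilon,T)^2}\epsilon\Bigr).
\]
\end{Corollary}
\begin{Proof}
The first claim combines Theorem~\ref{th:upper}, with $\theta=\frac12$, and Theorem~\ref{th:lower}. Write $\ell_\epsilon=\ell(1/\epsilon,T)$. If $n=a\ell_\epsilon^2/\epsilon$ with $a\ge1$, then $\ell(n,T)\le(3+\log a)\ell_\epsilon$. So $\mathcal E(n,T)\le\epsilon$ whenever $a$ exceeds an absolute constant. Conversely, $n^*\ge c\,\ell(n^*,T)^2/\epsilon\ge c/\epsilon$. For $\epsilon\le c^2$ this gives $n^*\ge\epsilon^{-1/2}$, hence $\ell(n^*,T)\ge\ell_\epsilon/2$ and $n^*\ge c\ell_\epsilon^2/(4\epsilon)$.
\end{Proof}

\paragraph{Remark:} A bounded $T$ requires $\Theta(\epsilon^{-1})$ rounds. If $T$ is a fixed positive power of $1/\epsilon$, the number is $\Theta(\epsilon^{-1}(\log\log\frac1\epsilon)^2)$. For $T\ge\exp(1/\epsilon)$, including $T=\infty$, it is $\Theta(\epsilon^{-1}\log^2\frac1\epsilon)$. More local steps can save communication on particular problems, as the experiments in~\cite{ZL} show, but Assumption~\ref{ass} alone does not guarantee a saving. The worst-case cost of the last iterate grows with $T$, although very slowly.

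\section{Conclusion}
For smooth convex losses with intersecting optimal sets, we determined the worst-case last-iterate error of model averaging, up to absolute constants, for every number of rounds and every common number of local steps. The upper bound replaces the subsequential rates of~\cite{ZL} by bounds at every round under the same hypotheses. The lower bound shows that the $O(1/n)$ rate known for averaged iterates does not hold for the last iterate uniformly in $T$.

Two points remain open. We do not know whether the extra factor $1+\ell/T_{\min}$ in the loss bound is needed when some nodes take far fewer than $\ell$ steps. Also, the dimension of our hard instances grows with $\min\{n,\log T\}$, so better rates may hold in a fixed dimension.

\end{document}
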